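# A Tight Lower Bound on the Arithmetic Complexity of Learning Multiplicity Automata over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisht, Bshouty and Mazzawi learn Multiplicity Automata (MA) of size $s$ with $O(ms^3)$ arithmetic operations over any alphabet, where $m$ is the length of the longest counterexample. Their algorithm asks $O(s)$ equivalence queries with hypotheses of size $O(s)$.

We prove that every algebraic learner with these two properties needs $\Omega(ms^3)$ operations. This holds over every infinite field, when $m$ and $s$ exceed a constant and the alphabet has at least $ms$ letters. No complexity assumption is used. The learner may be randomized, with counterexamples chosen adaptively, and it pays nothing for membership queries, copying or equality tests.

## 1 Introduction

Multiplicity Automata over a field are learnable in polynomial time from membership and equivalence queries [3, 2]. Let $s$ be the size of the target, $\Sigma$ its alphabet and $m$ the length of the longest counterexample. The algorithm of Beimel et al. [2] performs $O(|\Sigma|s)$ matrix multiplications and $O(ms^3)$ further arithmetic operations.

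Bisht, Bshouty and Mazzawi [4] treated arithmetic as a separate resource. They introduced Extended Multiplicity Automata (EMA), hypotheses into which the answers to membership queries can be copied unprocessed. This removes the dependence on $\Sigma$ and leaves $O(ms^3)$ operations. They argued that this is almost optimal by comparing it with the cost of evaluating the target on all the counterexamples in the standard way.

That comparison is not a lower bound. As [4] points out, the standard evaluation is not known to be optimal (see [5] for recent work on this question). Moreover, a learner need not evaluate anything, since the teacher evaluates the target on request. The query lower bounds of [4, 9] do not settle the matter either: on large alphabets the algorithm of [4] performs far fewer operations than queries. We know of no published lower bound on the arithmetic complexity of this learning problem that grows with $m$.

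Our results are the following. They are for infinite fields, MA or EMA hypotheses of size $O(s)$, and sufficiently large $s$.

1. **A Tight Bound:** If $|\Sigma|\ge ms$ and $m$ exceeds a constant, then learning with $O(s)$ equivalence queries takes $\Omega(ms^3)$ operations. So neither randomization nor fast matrix multiplication can improve the alphabet-independent bound of [4] while keeping its number and size of hypotheses.
2. **More Equivalence Queries:** If $s\le m\le s^{O(1)}$ and $|\Sigma|=ms$, then learning with any polynomial number of equivalence queries takes $\Omega(ms^3/\log s)$ operations.
3. **Smaller Alphabets:** With $O(s)$ equivalence queries and $|\Sigma|$ between a large constant times $s$ and $ms$, learning takes $\Omega(|\Sigma|s^2)$ operations. In this range a learner must pay for a constant fraction of the parameters of the target, even though copying is free.

The results do not cover fixed alphabets, hypotheses of arbitrary polynomial size, or learners that use order comparisons or the digits of field elements.

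Several ingredients come from elsewhere. Frandsen, Hansen and Miltersen [8] proved unconditional lower bounds for other on-line algebraic problems. Lemma 1 is the dimension count behind Valiant's rigid matrices [13], applied to the inner dimension of Paturi and Pudlák [10]. The closed sets of Section 5 are a multiplicative version of the closure used by Efremenko, Garlík and Itsykson [7] for resolution over parities.

## 2 Preliminaries

### 2.1 Concept Classes

Throughout, $\mathcal F$ is an infinite field. An *EMA* of *size* $S$ consists of row vectors $\beta,\gamma\in\mathcal F^S$ and $S\times S$ matrices $\hat\Lambda$ and $\Lambda^{(\sigma)}$, $\sigma\in\Sigma$. It computes
$$h(w_1\cdots w_k)=\beta\Lambda^{(w_1)}\hat\Lambda\cdots\Lambda^{(w_k)}\hat\Lambda\gamma^T .$$
An *MA* is the special case $\hat\Lambda=I$. Either can be enlarged by padding with zeros.

### 2.2 The Learning Model

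We work in the exact learning model [1]. The teacher holds an MA $f$ of size at most $s$. The learner knows $s$, $m$ and $\Sigma$, and keeps field elements in registers. An *arithmetic operation* applies $+,-,\times$ or $\div$ to two registers and stores the result. Division by zero aborts the run. The following instructions are not counted as arithmetic operations:

- Load a constant of $\mathcal F$, copy a register, or test two registers for equality.
- Ask a *membership query* $w$, which stores $f(w)$ in a register.
- Ask an *equivalence query* with an EMA $h$ whose entries are taken from registers. The answer is *yes* if $h\equiv f$. Otherwise it is a word $z$ with $h(z)\ne f(z)$, and $f(z)$ is stored in a register.

The final output is counted as an equivalence query.

A deterministic learner chooses its next instruction as an arbitrary function of the test outcomes and counterexample words seen so far. On every branch, the number of instructions until the next equivalence query or halt must be bounded by some function of $s$, $m$, $|\Sigma|$ and the lengths of the counterexamples received. Any function is allowed. Without such a bound over $\mathbb Q$, or over a finite field, free tests would identify every value and make arithmetic unnecessary.

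A randomized learner is a distribution over deterministic ones. The target is fixed before the coins are tossed. The teacher is adaptive: its choice of counterexample may depend on the instructions executed so far.

We say that a learner *learns with $q$ equivalence queries and $T$ operations* if the following holds for every target and teacher with probability at least $2/3$. Within these two budgets, it receives either *yes* or a counterexample longer than $m$. Thus nothing is demanded once the teacher exceeds length $m$. In these terms, [4, Theorem 3] gives

**Theorem 1 ([4]).** *Over any alphabet, a deterministic learner with EMA hypotheses of size at most $s$ learns with $s+1$ equivalence queries and $O(ms^3)$ operations.*

### 2.3 Independent Transversals

We need the defect form of Rado's theorem [11], which is a special case of matroid intersection [6].

**Fact 1.** *Let a finite family of vectors be partitioned into classes. The largest size of a linearly independent subfamily with at most one vector from each class equals the minimum, over all sets $I$ of classes, of $|I|$ plus the rank of the vectors outside the classes in $I$.*

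## 3 Optimal Arithmetic Complexity

Our main result is

**Theorem 2.** *For every $\kappa\ge1$ there is a number $C$, bounded by a polynomial in $\kappa$, such that the following holds over every infinite field. Let $s,m,q$ be positive integers and put*
$$\lambda=\log_2(2+q/s),\qquad \nu=\min\{|\Sigma|,\ ms/\lambda\}.$$
*Assume $s\ge C$, $q\le 2^{s/C}$ and $\nu\ge Cs$. Then every randomized learner that uses EMA hypotheses of size at most $\kappa s$, and learns with $q$ equivalence queries and $T$ operations, has*
$$T>\nu s^2/C .$$

For $q=O(s)$ we have $\lambda=O(1)$, and for $q=s^{O(1)}$ we have $\lambda=O(\log s)$. This gives the three results in the introduction. Together with Theorem 1 it gives

**Corollary 1.** *Fix $\kappa\ge2$ and an infinite field. Let $s$ and $m$ be sufficiently large and $|\Sigma|\ge ms$. The least number of operations needed to learn with at most $\kappa s$ equivalence queries and EMA hypotheses of size at most $\kappa s$ is $\Theta(ms^3)$, for both deterministic and randomized learners.*

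The idea of the proof is as follows. The target stores a redundant table with $\Theta(s^2)$ entries for each of about $\nu$ letters. Its value on a word is a product of table entries. Among all these entries, $\Theta(s)$ random ones are *defects*, which violate the redundancy. Each defect costs two states.

Since queries return products, $T$ operations can inspect only $O(T)$ entries (Section 5). On the other hand, a small hypothesis that is correct without defects must decode the redundancy. Its value on a suitable word of length at most $m$ then depends on very many uninspected entries, up to order $ms^2$ (Section 6). One of them is likely to be a defect. So the teacher can find a counterexample while revealing almost nothing about where the defects are (Section 7).

## 4 The Target and Its Properties

We may assume $s\ge42$. Put
$$S=\lfloor\kappa s\rfloor,\qquad d=\lfloor (s-1)/6\rfloor,\qquad K=\lceil 4(S+d)/d\rceil,\qquad N=Kd .$$
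Then $d\ge s/7$ and $K\le28\kappa+5$. All hypotheses are padded to size $S$.

### 4.1 The Code

Call a vector of length $N$ *light* if it has at most $d$ nonzero coordinates.

**Lemma 1.** *There is a matrix $U\in\mathcal F^{N\times d}$ with pairwise linearly independent rows and the following property over every extension field of $\mathcal F$. Modulo any space spanned by at most $S+d$ light vectors, the columns of $U$ have rank greater than $d/2$.*

*Proof.* Let $S'=S+d$ and $r=\lceil d/2\rceil$. If the property fails, then some $r$ columns of $U$ are linear combinations of the other $d-r$ columns and of $S'$ light vectors. Fix the positions of these columns and a set of $d$ coordinates supporting each light vector. Then $U$ lies in the image of a polynomial map with integer coefficients whose number of arguments is
$$N(d-r)+r(d-r+S')+S'd\ \le\ N(d-r)+r(d-r+3S')\ <\ Nd .$$
Hence a nonzero polynomial over the prime field vanishes on this image, over every extension field.

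There are finitely many choices of positions and supports. Multiply their polynomials together, and multiply by one $2\times2$ minor for each pair of rows. Since $\mathcal F$ is infinite, the product is nonzero at some $U\in\mathcal F^{N\times d}$. ■

Fix such a $U$, and write $U_a$ for its row $a$.

**Lemma 2.** *Let $\mathcal L$ extend $\mathcal F$, and let $P,P'\subseteq\mathcal L^N$ be subspaces of dimension at most $S+d$. Let $(W_e)$ be a family of $N\times N$ matrices with columns in $P$ and rows in $P'$. Suppose that their span contains $UYU^T$ for all $Y$ in a subspace of $\mathcal L^{d\times d}$ of codimension at most $k$. Then at least $d^2/4-k$ of the $W_e$ have at least $(d+1)^2$ nonzero entries.*

*Proof.* Let $P_0$ and $P_0'$ be the spans of the light vectors in $P$ and in $P'$. Let $Q$ and $Q'$ be matrices with kernels $P_0$ and $P'_0$. By Lemma 1, $QU$ and $Q'U$ have rank greater than $d/2$. So the map $Y\mapsto QUYU^TQ'^T$ has rank greater than $d^2/4$. It follows that $QW_eQ'^T\ne0$ for at least $d^2/4-k$ indices $e$.

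For such an $e$, some row $\alpha$ of $Q$ satisfies $\alpha W_eQ'^T\neq0$. The vector $\alpha W_e$ lies in $P'\setminus P_0'$, so it has at least $d+1$ nonzero coordinates. Each corresponding column of $W_e$ lies in $P\setminus P_0$, so it has at least $d+1$ nonzero entries. ■

### 4.2 The Target

Let $A,B\subseteq\Sigma$ be disjoint, with $|A|=N$ and $|B|=n$. We choose $n$ in Section 7. Index the rows of $U$ by $A$, and fix a $K$-to-one map $\pi:A\to\{1,\ldots,d\}$.

A *block* is a word $abc$ with $a,c\in A$ and $b\in B$. Let $E$ be the set of blocks. A *cell* is the set of the $K^2$ blocks with given values of $\pi(a)$, $b$ and $\pi(c)$.

Introduce a variable $t_e$ for each block $e$. For a concatenation of blocks $w=e_1\cdots e_k$, $k\ge0$, let $t_w$ be the monomial $t_{e_1}\cdots t_{e_k}$. For every other word let $t_w=0$.

The *parameters* are further independent indeterminates: the entries of $d\times d$ matrices $X_b,Y_b$ for $b\in B$, and one indeterminate $\delta_e$ for each block. Let $\mathcal L$ be the field that they generate over $\mathcal F$. For a set $\Delta\subseteq E$ of *defects*, define $\tau^\Delta\in\mathcal L^E$ and the target $f_\Delta$ by
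$$\tau^\Delta_{abc}=X_b[\pi(a),\pi(c)]+U_aY_bU_c^T+[abc\in\Delta]\,\delta_{abc},\qquad f_\Delta(w)=t_w(\tau^\Delta).\tag{1}$$
A condition in square brackets stands for $1$ if it holds and $0$ otherwise. The parameters receive values in $\mathcal F$ only at the end of the proof.

**Fact 2.** *$f_\Delta$ has an MA of size $1+4d+2|\Delta|$ whose entries are constants or parameters. This size is at most $s$ when $|\Delta|\le d$.*

*Proof.* Use one state $o$, which is both initial and final, and two layers of $2d+|\Delta|$ states each. Let $I_j$ be the $j$th unit vector of length $d$.

A letter $a\in A$ leads from $o$ to the first layer with weights $(I_{\pi(a)},U_a,([e\text{ begins with }a])_{e\in\Delta})$. It also leads from the second layer to $o$ with weights $(I_{\pi(a)},U_a,([e\text{ ends with }a])_{e\in\Delta})$. A letter $b\in B$ leads from the first layer to the second by the direct sum of $X_b$, $Y_b$ and the diagonal matrix with entries $[e\text{ contains }b]\,\delta_e$, $e\in\Delta$. All other weights are zero.

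The walks from $o$ that first return to $o$ at their last step read blocks, and the total weight of those reading $e$ is $\tau_e^\Delta$. ■

**Fact 3.** *For every $\Delta$, the linear forms $\tau_e^\Delta$ are nonzero and pairwise non-proportional. Hence distinct monomials in the $t_e$ have distinct values at $\tau^\Delta$.*

*Proof.* The only $Y$-matrix in $\tau^\Delta_{abc}$ is $Y_b$, and its coefficient matrix is $U_a^TU_c$. These matrices are nonzero and pairwise non-proportional because the rows of $U$ are. The second claim follows by unique factorization. ■

If $\Delta_0\subseteq\Delta$, then $\tau^{\Delta_0}$ is obtained from $\tau^\Delta$ by setting some of the $\delta_e$ to zero. So a polynomial over $\mathcal F$ that vanishes at $\tau^\Delta$ also vanishes at $\tau^{\Delta_0}$. We refer to this as *specialization*.

## 5 What Arithmetic Can Reveal

Let $M$ be a finite set of monomials in the $t_e$. It will contain the query answers that have entered an arithmetic operation. Let $\mathcal F[M]$ be the $\mathcal F$-algebra that they generate. Let $R$ be the exponent matrix of $M$, with a row for each monomial and a column $R_e$ for each block.

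Let $Z\subseteq E$ be a union of cells. For $\mathcal K\in\{\mathbb Q,\mathcal F\}$, let $\rho_{\mathcal K}(Z)$ be the rank over $\mathcal K$ of the columns $R_e$, $e\notin Z$. We call $Z$ *closed for $M$* if, over each of the two fields, these columns contain a basis of their span with at most one block from each cell. Define
$$\Phi(M,Z)=|Z|/K^2+\rho_{\mathbb Q}(Z)+\rho_{\mathcal F}(Z).$$
Adding a monomial to $M$ increases $\Phi$ by at most $2$. Adding a cell to $Z$ increases it by at most $1$.

**Lemma 3.** *Every union of cells $Z$ is contained in a set $Z^+$ that is closed for $M$ and has $\Phi(M,Z^+)\le\Phi(M,Z)$.*

*Proof.* If $Z$ is not closed, then by Fact 1 there is a set $I$ of further cells whose addition lowers one of the two ranks by more than $|I|$. The other rank does not increase, so $\Phi$ decreases. Repeat until the set is closed. ■

We call this *closing* $Z$, and do it by a fixed rule. The next lemma shows that defects outside a closed set are invisible.

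**Lemma 4.** *Let $Z$ be closed for $M$ and let $\Delta\subseteq E$.*

1. *For every $G\in\mathcal F[M]$, we have $G(\tau^\Delta)=0$ if and only if $G(\tau^{\Delta\cap Z})=0$.*
2. *For every $e\notin Z$ there is a vector $y_e\in\mathcal L^E$, constant on each cell, such that every monomial in $M$ has derivative zero at $\tau^\Delta$ in the direction $\mathbf 1_e-y_e$. Here $\mathbf 1_e$ is the unit vector of $e$.*

*Proof.* Write $\tau=\tau^\Delta$. Let $e_1,\ldots,e_r\notin Z$ lie in distinct cells $E_1,\ldots,E_r$ and index a basis of the columns outside $Z$. Take this basis over $\mathbb Q$ for part 1 and over $\mathcal F$ for part 2.

By (1), each cell has its own $X$-parameter. Replace the parameter of $E_i$ by $\xi_i=\tau_{e_i}$, which is an invertible linear change of variables. Let $\mathcal L_0$ be the field generated over $\mathcal F$ by the remaining parameters. By Fact 3:

- For $e\in E_i\setminus\{e_i\}$, the form $\tau_e$ is $\xi_i$ plus a nonzero element of $\mathcal L_0$.
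- For $e$ outside all the $E_i$, the form $\tau_e$ is a nonzero element of $\mathcal L_0$.

*Part 1.* Write $G=\sum_\alpha G_\alpha t^\alpha$, where the $t^\alpha$ are distinct monomials in the variables outside $Z$ and the $G_\alpha$ are nonzero polynomials in the variables inside $Z$. Every exponent vector $\alpha$ lies in the rational row space of $R$ restricted to $E\setminus Z$. So $\alpha$ is determined by its coordinates at $e_1,\ldots,e_r$.

As a polynomial in $\xi_1,\ldots,\xi_r$ over $\mathcal L_0$, the value $t^\alpha(\tau)$ is $\prod_i\xi_i^{\alpha_{e_i}}$ times a polynomial with nonzero constant term. These values have distinct lowest-degree terms, so they are linearly independent over $\mathcal L_0$. Since $G_\alpha(\tau)\in\mathcal L_0$, we have $G(\tau)=0$ exactly when all $G_\alpha(\tau)$ vanish. This holds for every $\Delta$, and the last condition depends only on $\Delta\cap Z$.

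*Part 2.* For $\mu\in M$ we have $\partial_e\mu(\tau)=\mu(\tau)R[\mu,e]/\tau_e$, where $\partial_e=\partial/\partial t_e$. Put $V_i=\sum_{e'\in E_i}R_{e'}/\tau_{e'}$. At $\xi_1=\cdots=\xi_r=0$ the vector $\xi_iV_i$ is defined and equals $R_{e_i}$. Hence $V_1,\ldots,V_r$ are linearly independent over $\mathcal L$.

They lie in the $r$-dimensional span of the columns outside $Z$, so they span it. Write $R_e/\tau_e=\sum_i\eta_iV_i$. Let $y_e$ be $\eta_i$ on $E_i$ and zero elsewhere. ■

## 6 Finding a Counterexample

An *expression for $(M,\tau)$* is either a nonconstant monomial in the $t_e$, not necessarily in $M$, or a *quotient* $G_1/G_2$ with $G_1,G_2\in\mathcal F[M]$ and $G_2(\tau)\ne0$. Monomials describe copied answers. Quotients describe constants and computed values. Put
$$\Gamma=\frac{nd^2}{48K^2}.$$

**Lemma 5.** *Let $Z$ be a union of cells with $\Phi(M,Z)\le2\Gamma$, let $\Delta_0\subseteq Z$, and put $\tau=\tau^{\Delta_0}$. Let $g\ge1$ be an integer with $N+g\le n/(12K^4)$. Let $h$ be an EMA of size $S$ whose entries are expressions for $(M,\tau)$, and write $G_z=h(z)-t_z$.*

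*Then there are a word $z$ of $g$ blocks and a set $D\subseteq E\setminus Z$ with*
$$|D|\ge\frac{gd^2}{8K^2}$$
*such that $G_z(\tau^\Delta)\ne0$ for every $\Delta$ with $\Delta\cap Z=\Delta_0$ and $\Delta\cap D\ne\emptyset$.*

*Proof.* Each $G_z$ is a rational function over $\mathcal F$ whose denominator is nonzero at $\tau$, and so also at these points $\tau^\Delta$. If $G_z(\tau)\ne0$ for some word $z$ of $g$ blocks, then $G_z(\tau^\Delta)\ne0$ by specialization. In this case take $D=E\setminus Z$, which is large enough because $|Z|\le nd^2/24$ and $g\le n$.

Now assume that $G_z(\tau)=0$ for every word $z$ of $g$ blocks. Define
$$D(z)=\{e\notin Z:\ \partial_eG_z(\tau)\ne0\}.$$
This set has the required property. Indeed, suppose $G_z(\tau^\Delta)=0$ and $e\in\Delta\setminus Z$. Differentiate with respect to $\delta_e$, and then set $\delta_{e'}=0$ for all $e'\in\Delta\setminus Z$. This gives $\partial_eG_z(\tau)=0$, so $e\notin D(z)$. It remains to find $z$ for which $D(z)$ is large.

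Differentiating the identity $G_z(\tau)=0$ with respect to the $X$- and $Y$-parameters, and taking linear combinations, gives
$$\sum_{e\in E}y(e)\,\partial_eG_z(\tau)=0\quad\text{for all $y\in\mathcal L^E$ constant on each cell},\tag{2}$$
$$\sum_{a,c\in A}(UYU^T)[a,c]\;\partial_{abc}G_z(\tau)=0\quad\text{for all $b\in B$, $Y\in\mathcal L^{d\times d}$}.\tag{3}$$

Choose $z$ uniformly among the words of $g$ blocks with distinct middle letters. Fix one of the $g$ positions and condition on the other blocks. Then $z=u\,abc\,v$ with $u,v$ fixed. The letters $a,b,c$ are independent, $a$ and $c$ are uniform in $A$, and $b$ is uniform among at least $n/2$ letters. We show that the expected number of blocks in $D(z)$ with middle letter $b$ is at least $d^2/(8K^2)$. Summing over the positions then proves the lemma.

*Step 1: freezing everything except $\Lambda^{(b)}$.* Form $M^+$ from $M$ by adding $t_{uv}$ and every monomial that is an entry of $\beta$, $\gamma$, $\hat\Lambda$, or of $\Lambda^{(\sigma)}$ for a letter $\sigma$ in $A$ or in $uv$. At most $(N+g)S^2+2S+1\le2(N+g)S^2$ monomials are added. As $S\le Kd/4$, the potential $\Phi$ grows by at most
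$$4(N+g)S^2\le (N+g)K^2d^2/4\le\Gamma .$$
Close $Z$ for $M^+$ to obtain $Z^+$. Then $|Z^+|\le3\Gamma K^2=nd^2/16$, and $Z^+$ does not depend on $a,b,c$. Let $k_b$ be the number of blocks in $Z^+$ with middle letter $b$. Then
$$\mathbb E_b[k_b]\le d^2/8.\tag{4}$$

*Step 2: the response to one entry.* Fix $b$. We can write $h(u\,abc\,v)=\varphi_a\Lambda^{(b)}\psi_c^T$, where the entries of the vectors $\varphi_a$ and $\psi_c$ are quotients of elements of $\mathcal F[M^+]$.

Let $e\notin Z^+$ have middle letter $b$. Take $y_e$ from Lemma 4(2), applied to $M^+$, $Z^+$ and $\Delta_0$. At $\tau$, in the direction $\mathbf 1_e-y_e$, the derivatives of $\varphi_a$, $\psi_c$ and $t_{uv}$ vanish. Let $\Lambda'_e$ be the derivative of $\Lambda^{(b)}$ in this direction. By (2), the derivative of $G_{uabcv}$ in this direction is $\partial_eG_{uabcv}(\tau)$. Therefore
$$\partial_eG_{uabcv}(\tau)=\varphi_a(\tau)\Lambda'_e\psi_c(\tau)^T-t_{uv}(\tau)\bigl([e=abc]-y_e(abc)\bigr).$$
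Define the $N\times N$ matrix $W_e$ by
$$W_e[a,c]=[e=abc]+\frac{\partial_eG_{uabcv}(\tau)}{t_{uv}(\tau)}=\frac{\varphi_a(\tau)\Lambda'_e\psi_c(\tau)^T}{t_{uv}(\tau)}+y_e(abc).\tag{5}$$

Let $P$ be spanned by the $S$ vectors $(\varphi_a(\tau)[j])_{a\in A}$ and by the indicator vectors of the $d$ fibers of $\pi$. Define $P'$ in the same way from the $\psi_c$. These spaces have dimension at most $S+d$ and do not depend on $e$. By the second form in (5), the columns of $W_e$ lie in $P$ and its rows lie in $P'$.

*Step 3: many responses are dense.* Consider the matrices $Y\in\mathcal L^{d\times d}$ such that $(UYU^T)[a,c]=0$ whenever $abc\in Z^+$. They form a subspace of codimension at most $k_b$. For such $Y$, equation (3) and the first form in (5) give
$$\sum_{a',c':\ a'bc'\notin Z^+}(UYU^T)[a',c']\;W_{a'bc'}=UYU^T .$$
By Lemma 2, at least $d^2/4-k_b$ of the $W_e$ have at least $(d+1)^2$ nonzero entries.

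The term $[e=abc]$ affects only one entry of $W_e$. So each of these blocks $e$ belongs to $D(u\,abc\,v)$ for at least $d^2$ of the $K^2d^2$ pairs $(a,c)$. By (4), the expected number of blocks in $D(z)$ with middle letter $b$ is at least $(d^2/4-d^2/8)/K^2=d^2/(8K^2)$. ■

## 7 The Teacher and Its Analysis

We now prove Theorem 2.

### 7.1 The Choice of Sizes

Choose $\epsilon\in(0,1]$, with $1/\epsilon$ polynomial in $K$, such that $\epsilon\ln(24/\epsilon)\le1/(2800K^4)$. Put
$$n=\Bigl\lfloor\frac{\epsilon\nu}{2}\Bigr\rfloor,\quad J=\Bigl\lfloor\frac{\epsilon s}{\lambda}\Bigr\rfloor,\quad g=\Bigl\lceil\frac{n}{6J}\Bigr\rceil,\quad \ell=\Bigl\lfloor\frac{\Gamma}{J}\Bigr\rfloor,\quad T_0=\Bigl\lfloor\frac\Gamma6\Bigr\rfloor .$$
The assumptions of Theorem 2 give $1\le\lambda\le2s/C$, $\nu\ge Cs$ and $m\ge C$. So when $C$ is a sufficiently large polynomial in $\kappa$, the following hold.

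- $J\ge\epsilon s/(2\lambda)$, $J\ge8K^4$ and $N+1\le n/(24K^4)$. Hence $N+g\le n/(12K^4)$, as Lemma 5 requires.
- $N+n\le2n\le|\Sigma|$, so the sets $A$ and $B$ exist.
- A word of $g$ blocks has length $3g\le3+n/(2J)\le3+m/2\le m$.
- $\ell\le gd^2/(8K^2)$ and $\Gamma/2\le J\ell\le\Gamma$.
- $T_0\ge\nu s^2/C$.

It suffices to show that no learner learns with $q$ equivalence queries and $T_0$ operations.

### 7.2 The Teacher

Fix a deterministic learner and a set $\Delta$. The teacher follows the run over $\mathcal L$ with target $f_\Delta$. It maintains a set $M$ and a set $Z$ closed for $M$. Both are initially empty and only grow. Write $\tau=\tau^{\Delta\cap Z}$ for the current point.

For each register the teacher keeps an expression for $(M,\tau)$ whose value at $\tau^\Delta$ is the content of that register. By specialization, denominators remain nonzero at $\tau$ when $Z$ grows. The instructions are handled as follows.

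**Constants, copies and membership queries.** The answer to a query $w$ has expression $t_w$, which is a nonconstant monomial or a constant. The sets $M$ and $Z$ do not change.

**Arithmetic operations.** Add to $M$ the operands that are monomials, and close $Z$. Both operands are now quotients, and so is the result. By Lemma 4(1), a divisor is zero at $\tau^\Delta$ exactly when it is zero at $\tau$.

**Equality tests.** Two monomials are compared by Fact 3. Two quotients are compared by cross-multiplying and evaluating at $\tau$, which is correct by Lemma 4(1).

To compare a monomial $\mu$ with a quotient $H$, first compare $\mu(\tau)$ with $H(\tau)$. If they differ, then the values at $\tau^\Delta$ differ by specialization. If they agree, add $\mu$ to $M$, close $Z$, and compare the two as quotients at the new point $\tau$.

**Equivalence queries.** Apply Lemma 5 with $\Delta_0=\Delta\cap Z$ to obtain $z$ and $D$, and shrink $D$ to exactly $\ell$ blocks. Make these choices by a fixed rule from the expressions in $h$ and from $M$, $Z$ and $\Delta_0$.

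- If $D\cap\Delta\ne\emptyset$, the attempt is a *hit*. Return $z$, which is a counterexample of length at most $m$.
- Otherwise the attempt is a *miss*. Add to $Z$ the cells that meet $D$, close $Z$, and make another attempt.

The simulation *fails*, and stops, at the $J$th miss of the whole run. Otherwise it stops when the learner halts, or is about to exceed $q$ equivalence queries or $T_0$ operations.

### 7.3 Correctness of the Teacher

We first check that Lemma 5 always applies.

**Fact 4.** *Throughout the simulation, $\Phi(M,Z)\le2\Gamma$.*

*Proof.* Each arithmetic operation adds at most two operands to $M$. We claim that all tests involving its result $H$, or copies of it, add at most one more monomial.

Suppose that $\mu(\tau)=H(\tau)$ at one test and $\mu'(\tau')=H(\tau')$ at a later one. Specializing $\tau'$ to $\tau$ gives $\mu'(\tau)=H(\tau)$, so $\mu'=\mu$ by Fact 3. This proves the claim. Tests against constants add nothing, since a nonconstant monomial has a nonconstant value.

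Thus $|M|\le3T_0$. Each miss adds at most $\ell$ cells, and closing never increases $\Phi$. So $\Phi\le6T_0+J\ell\le2\Gamma$. ■

Now put each block into $\Delta$ independently with probability
$$p=\frac{d}{2|E|}=\frac1{2nK^2d}.$$

**Lemma 6.** *For every deterministic learner, the simulation fails with probability at most $\exp(-d/(400K^4))$.*

*Proof.* The *pattern* of a failing simulation is its sequence of hits and misses. It has $J$ misses and fewer than $q$ hits, and it ends with a miss. So there are at most $\binom{q+J}{J}$ patterns.

Fix a pattern. Consider the modified simulation that takes the outcome of each attempt from the pattern, without checking it. This simulation reads $\Delta$ only inside the current set $Z$. At each prescribed miss, the set $D$ is determined by what has been read and is disjoint from $Z$. So, conditioned on the past, $D$ contains no defect with probability $(1-p)^\ell$. Afterwards $D$ is contained in $Z$.

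If the true simulation has this pattern, then it coincides with the modified one, and none of these $J$ sets contains a defect. This has probability at most
$$(1-p)^{J\ell}\le\exp(-p\Gamma/2)=\exp\bigl(-d/(192K^4)\bigr).$$

To count the patterns, note that $(q+J)/J\le1+2\lambda q/(\epsilon s)\le(2/\epsilon)4^\lambda$. Hence
$$\ln\binom{q+J}{J}\le J\ln\frac{3(q+J)}{J}\le\frac{\epsilon s}{\lambda}\Bigl(\ln\frac6\epsilon+\lambda\ln4\Bigr)\le\epsilon s\ln\frac{24}\epsilon\le\frac{d}{400K^4}.$$
The union bound completes the proof. ■

### 7.4 The Lower Bound

*Proof of Theorem 2.* Draw the coins of the learner and the set $\Delta$ independently. Since $\mathbb E|\Delta|=d/2$, the Chernoff bound gives $\Pr[|\Delta|>d]\le\exp(-d/6)$. With Lemma 6 and $C$ large enough, the probability that $|\Delta|\le d$ and the simulation does not fail is at least $0.95$.

It remains to give the parameters values in $\mathcal F$. A simulation is finite. Let $\Theta$ be the product of the values at $\tau^\Delta$ of the following polynomials:

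- the denominators of all expressions that occur;
- the numerators of the differences in all tests with outcome "unequal";
- the numerators of the errors $G_z$ of all returned counterexamples.

Then $\Theta$ is a nonzero polynomial in the parameters. At any values in $\mathcal F$ where $\Theta$ does not vanish, the learner executes the same instructions as in the simulation, and every returned word is a counterexample.

Choose a number $\theta\ge1$ such that $\deg\Theta\le\theta$ with probability at least $0.99$. Draw the values of the parameters independently and uniformly from a finite subset of $\mathcal F$ with at least $100\theta$ elements. By the Schwartz–Zippel lemma [12, 14], $\Theta$ vanishes with probability at most $0.02$ in total.

By averaging, we can fix a set $\Delta$ with $|\Delta|\le d$ and values of the parameters so that, with probability at least $0.9$ over the coins, the simulation does not fail and $\Theta$ does not vanish. By Fact 2, this fixes a target over $\mathcal F$ of size at most $s$.

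The teacher follows Section 7.2 as long as the simulation continues, agrees with the actual run and supplies valid counterexamples. After that it answers in any valid way. With probability at least $0.9$, every equivalence query asked within the budgets $q$ and $T_0$ receives a counterexample of length at most $m$. So the learner does not learn within these budgets, and $T>T_0\ge\nu s^2/C$. ■

When $m\ge(\kappa+1)s$, the teacher can also keep to length $m$ for the rest of the run. Indeed, $h-f$ has an MA of size at most $(\kappa+1)s$, and a nonzero MA is nonzero on some word shorter than its size. In that range the lower bound therefore holds even for learners that are promised in advance that no counterexample will be longer than $m$.
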